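# Stable-Predictive Counterfactual Regret Minimization from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina, Kroer, Brown, and Sandholm (2019) showed that counterfactual regret minimization (CFR) is stable-predictive whenever its local regret minimizers are, and deduced an $O(T^{-3/4})$ rate of convergence to Nash equilibrium in zero-sum extensive-form games. Their proof is a structural induction resting on four lemmas. We give a proof with one lemma and no induction over the tree. Telescoping a product writes the difference of two sequence-form strategies as a sum with one term per decision point. Taking the norm of this sum gives stability, and taking its inner product with the loss gives the regret bound. The proof covers arbitrary stable-predictive local regret minimizers, recovers the exact stability guarantee for the original parameters, and makes all constants explicit.

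## 1 Introduction

*Counterfactual regret minimization* (Zinkevich et al., 2007) solves an *extensive-form game* (EFG) by running a separate learner at every decision point. Its classical analysis gives a Nash gap of $O(T^{-1/2})$ after $T$ iterations. Building on optimistic learning (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015), Farina, Kroer, Brown, and Sandholm (2019), henceforth FKBS, improved this to $O(T^{-3/4})$. Their main result is a composition theorem: if every local learner moves slowly and has low regret under accurate predictions, then so does CFR as a whole.

In this paper we give a shorter proof of that theorem. FKBS attach an auxiliary regret minimizer to every subtree. For each of the two types of node they prove a regret recursion, and then an inductive step that carries stability and predictivity up the tree. Anagnostides et al. (2022, Appendix B) prove a variant for multiplicative stability, again with one step for each type of node.

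The shortest route that we know how to assemble from later work has three separate parts. The first is the CFR regret decomposition (Zinkevich et al., 2007; Farina, Kroer, and Sandholm, 2019), stated as an equality by Liu et al. (2023, Lemma 5.1). The second is a Lipschitz estimate for the map from local strategies to the sequence form (Liu et al., 2023, Appendix F.6; see also Farina et al., 2023, Lemma J.1). The third is a bound on the counterfactual prediction errors.

We obtain all three from a single object, a matrix $C_j$ with orthogonal columns attached to each decision point $j$. The matrix maps a local change of strategy to a global one, and its transpose maps a global loss to a counterfactual one. One identity therefore controls both movement and regret. One operator norm, read off from the columns, bounds both the movement and the prediction errors. The whole argument consists of Lemma 1, the geometric series (8), and the two displays in the proof of Theorem 2.

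The identity has well-known antecedents. Its inner product with a loss vector is the regret equality above, an instance of the performance difference lemma (Kakade and Langford, 2002). Proving such equalities by changing one layer of a strategy at a time is also standard; see Bai et al. (2022, Lemma E.1) for CFR. Our contribution is to keep the identity in vector form and use the orthogonality of its terms, so that stability needs no separate analysis of the tree.

Faster rates are now known for particular CFR-type algorithms. Anagnostides, Farina, and Sandholm (2023) obtain logarithmic regret. Zhang et al. (2025) and Sullins and Kash (2026) obtain an $O(T^{-1})$ gap in games with a full-reach equilibrium. These results use further properties of the local learners, so they do not give the composition theorem, which treats the learners as black boxes.

**Notation.** We write $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$ for the Euclidean operator norm, and $\Delta^n$ for the probability simplex in $\mathbb R^n$. A quantity is $O(1)$ if it is bounded independently of $T$ and of the target stability $\kappa^*$. Statement numbers for FKBS refer to the February 2019 arXiv version.

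## 2 Sequential Decision Processes and the Sequence Form

A player with perfect recall faces a finite rooted tree in which *decision nodes* $j\in\mathcal J$ alternate with *observation nodes* $k\in\mathcal K$. The root $r$ is a decision node, possibly with a single action. Decision node $j$ has a set $A_j$ of $n_j\ge1$ actions, each leading to an observation node. Observation node $k$ has $n_k\ge0$ children, and the process ends there if $n_k=0$. Let $\mathcal J_d$ be the set of decision nodes of *depth* $d$, meaning that exactly $d$ decision nodes lie strictly above them.

The set of *sequences* is $\Sigma=\{(j,a):j\in\mathcal J,\ a\in A_j\}$. The *path* of $\sigma\in\Sigma$ is the list $\sigma_0,\dots,\sigma_d=\sigma$ of pairs $\sigma_i=(j_i,a_i)$ that leads from the root to $\sigma$.

A *behavioral strategy* $\hat x$ chooses $\hat x_j\in\Delta^{n_j}$ at every $j$, and so assigns a probability $\hat x_\sigma$ to each pair $\sigma=(j,a)$. Its *sequence form* $x\in\mathbb R^\Sigma$, written without the hat, is

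$$x_\sigma=\prod_{i=0}^d\hat x_{\sigma_i}.$$

The set $X^\triangle$ of all such vectors is the usual sequence-form polytope (von Stengel, 1996). We write $\pi_j(\hat x)\in[0,1]$ for the product of the probabilities of the actions leading to $j$. Empty products equal $1$.

Let $X_j^\triangle$ be the sequence-form polytope of the subtree rooted at $j$, embedded in $\mathbb R^\Sigma$ by padding with zeros. Let $B_j$ be any upper bound on the $2$-norm of its elements. The choice $B_j=\sqrt{|\mathcal J|}$ is always valid, because the entries at each decision node are nonnegative and sum to at most $1$.

## 3 Stable-Predictive Regret Minimizers

In round $t$, a *predictive regret minimizer* on a compact convex set $\mathcal X$ receives a prediction $m^t$, outputs $x^t\in\mathcal X$, and then observes a loss vector $\ell^t$. Its regret is $R^T=\max_{z\in\mathcal X}\sum_{t=1}^T\langle\ell^t,x^t-z\rangle$.

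**Definition 1** (FKBS). Let $\kappa>0$ and $\alpha,\beta\ge0$. The regret minimizer is *$(\kappa,\alpha,\beta)$-stable-predictive* if, for all $t,T\ge1$,

$$\|x^{t+1}-x^t\|\le\kappa
\qquad\text{and}\qquad
R^T\le\frac\alpha\kappa+\beta\kappa\sum_{t=1}^T\|\ell^t-m^t\|_*^2. \tag{1}$$

Like FKBS, we work in the $2$-norm unless stated otherwise. Other norms cost only constant factors. Indeed, if $\|\cdot\|'\le c\|\cdot\|$, then $\|\cdot\|_*\le c\|\cdot\|'_*$, so parameters $(\kappa,\alpha,\beta)$ for $\|\cdot\|$ give parameters $(c\kappa,c\alpha,c\beta)$ for $\|\cdot\|'$.

The rest of this section recalls two known facts, due in essence to Syrgkanis et al. (2015) and adapted by FKBS. The composition theorem uses neither. We prove them so that the convergence rate is also self-contained.

### 3.1 Relationship with Zero-Sum Games

A two-player zero-sum EFG with perfect recall is a problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}x^\top Ay$ over two sequence-form polytopes. Give the players the losses $Ay^t$ and $-A^\top x^t$, and let $G>0$ bound the norms of all such vectors. Each player predicts its previous loss, starting from $m^1=0$. The *Nash gap* of the averages $\bar x,\bar y$ of the first $T$ iterates is

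$$\xi=\max_{y\in\mathcal Y}\bar x^\top Ay-\min_{x\in\mathcal X}x^\top A\bar y.$$

When the two regrets are added, the realized payoffs cancel and leave $T\xi$. If both players are $(\kappa,\alpha,\beta)$-stable-predictive, every prediction error after the first has norm at most $\kappa\|A\|_{\mathrm{op}}$. Hence

$$T\xi\le\frac{2\alpha}{\kappa}+2\beta\kappa\left(G^2+T\kappa^2\|A\|_{\mathrm{op}}^2\right). \tag{2}$$

### 3.2 Optimistic Follow the Regularized Leader

Let $\varphi$ be continuous and $1$-strongly convex on $\mathcal X$ with respect to a norm $\|\cdot\|$, and put $\Omega=\max\varphi-\min\varphi$. *Optimistic follow-the-regularized-leader* (OFTRL) with stepsize $\eta>0$ plays

$$x^t=\operatorname*{argmin}_{z\in\mathcal X}\left\{\Big\langle m^t+\sum_{s<t}\ell^s,\,z\Big\rangle+\frac{\varphi(z)}\eta\right\}.$$

**Theorem 1.** *If all losses and predictions have dual norm at most $G>0$, then OFTRL is $\big(3G\eta,\ 3G\Omega,\ 1/(6G)\big)$-stable-predictive with respect to $\|\cdot\|$.*

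The proof is in Appendix A.

## 4 CFR as Strategy Decomposition

Fix a behavioral strategy $\hat x$ and a decision node $j$. The *continuation matrix* $C_j(\hat x)\in\mathbb R^{\Sigma\times A_j}$ has as its column $a$ the element of $X_j^\triangle$ that plays $a$ at $j$ and follows $\hat x$ afterwards. Explicitly, if $\sigma$ has path $\sigma_0,\dots,\sigma_d$, then

$$C_j(\hat x)_{\sigma,a}=
\begin{cases}
\prod_{h=i+1}^d\hat x_{\sigma_h}&\text{if }\sigma_i=(j,a)\text{ for some }i,\\
0&\text{otherwise.}
\end{cases} \tag{3}$$

The *counterfactual loss* of action $a$ is, by definition, the loss of this continuation. So the counterfactual loss vector at $j$ is $C_j(\hat x)^\top\ell$. Written out, its entry $a$ is the familiar expression

$$\ell_{(j,a)}+\sum_{j'}\langle\ell,x^\triangle_{j'}\rangle.$$

Here $j'$ ranges over the decision nodes that directly follow $(j,a)$, and $x^\triangle_{j'}\in X^\triangle_{j'}$ is the sequence form of $\hat x$ started at $j'$, as in the proof of Lemma 2 of FKBS.

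**Lemma 1.** *For all behavioral strategies $\hat x,\hat z$, with sequence forms $x,z$,*

$$x-z=\sum_{j\in\mathcal J}\pi_j(\hat z)\,C_j(\hat x)\,(\hat x_j-\hat z_j). \tag{4}$$

*Moreover, for every $j$,*

$$\|C_j(\hat x)\|_{\mathrm{op}}\le B_j. \tag{5}$$

*Proof.* Fix $\sigma$ with path $\sigma_0,\dots,\sigma_d$. By (3), only the nodes on this path contribute to coordinate $\sigma$ of the right side of (4). That coordinate is

$$\sum_{i=0}^d\Big(\prod_{h<i}\hat z_{\sigma_h}\Big)(\hat x_{\sigma_i}-\hat z_{\sigma_i})\Big(\prod_{h>i}\hat x_{\sigma_h}\Big),$$

which telescopes to $\prod_h\hat x_{\sigma_h}-\prod_h\hat z_{\sigma_h}=x_\sigma-z_\sigma$.

No path uses two actions at $j$, so the columns of $C_j(\hat x)$ have disjoint supports and are orthogonal. Each lies in $X_j^\triangle$ and so has norm at most $B_j$. This gives (5). ∎

## 5 Stable-Predictivity of Counterfactual Regret Minimization

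Fix a target stability $\kappa^*>0$. The algorithm runs a local regret minimizer $\hat{\mathcal R}_j$ on $\Delta^{n_j}$, with stability parameter $\kappa_j>0$, at each decision node $j$.

### 5.1 Choice of Stability Parameters

Our only requirement on the parameters is

$$\sum_{d\ge0}\Big(\sum_{j\in\mathcal J_d}B_j^2\kappa_j^2\Big)^{1/2}\le\kappa^*. \tag{6}$$

FKBS set $\gamma_r=\kappa^*$ and, for each node $v$ with parent $u$ and each $j\in\mathcal J$,

$$\gamma_v=
\begin{cases}
\gamma_u/(2\sqrt{n_u})&\text{if }u\in\mathcal J,\\
\gamma_u/\sqrt{n_u}&\text{if }u\in\mathcal K,
\end{cases}
\qquad\qquad
\kappa_j=\frac{\gamma_j}{2\sqrt{n_j}\,B_j}. \tag{7}$$

This choice satisfies (6). The sum of $\gamma_v^2$ over the children of $u$ is $\gamma_u^2/4$ if $u\in\mathcal J$, and at most $\gamma_u^2$ if $u\in\mathcal K$. So $\sum_{j\in\mathcal J_d}\gamma_j^2$ shrinks by a factor of at least $4$ from each depth to the next. Since $B_j\kappa_j\le\gamma_j/2$, the left side of (6) is at most

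$$\frac12\sum_{d\ge0}2^{-d}\kappa^*=\kappa^*. \tag{8}$$

### 5.2 Prediction of Counterfactual Losses

Let $\hat x^t$ collect the local decisions in round $t$, and write $C_j^t=C_j(\hat x^t)$. Given the global prediction $m^t$ and loss $\ell^t$, the local regret minimizer $\hat{\mathcal R}_j$ receives

$$\hat m_j^t=(C_j^t)^\top m^t
\qquad\text{and}\qquad
\hat\ell_j^t=(C_j^t)^\top\ell^t. \tag{9}$$

By (3), $C_j^t$ involves only decisions strictly below $j$. The predictions and decisions can therefore be computed from the leaves up, before $\ell^t$ is revealed. The global regret minimizer $\mathcal R^\triangle$ outputs the sequence form $x^t$ of $\hat x^t$. With the parameters (7), this is the algorithm of FKBS.

### 5.3 Proof of Correctness

**Theorem 2.** *Suppose that (6) holds and that each $\hat{\mathcal R}_j$ is $(\kappa_j,\alpha_j,\beta_j)$-stable-predictive on the inputs (9). Then $\mathcal R^\triangle$ is $(\kappa^*,\alpha^*,\beta^*)$-stable-predictive on $X^\triangle$, where*

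$$\alpha^*=\sum_{j\in\mathcal J}\alpha_j\frac{\kappa^*}{\kappa_j},
\qquad
\beta^*=\sum_{j\in\mathcal J}\beta_jB_j^2\frac{\kappa_j}{\kappa^*}.$$

*Proof.* For stability, apply (4) to $\hat x^{t+1}$ and $\hat x^t$. By (5) and local stability, term $j$ has norm at most $B_j\kappa_j$. It is supported on the subtree rooted at $j$, so terms of equal depth are orthogonal. Pythagoras' theorem within each depth, and the triangle inequality across depths, give

$$\|x^{t+1}-x^t\|_2\le\sum_{d\ge0}\Big(\sum_{j\in\mathcal J_d}B_j^2\kappa_j^2\Big)^{1/2}\le\kappa^*.$$

For the regret, let $z\in X^\triangle$ be arbitrary, with behavioral strategy $\hat z$. Apply (4) to $\hat x^t$ and $\hat z$, take the inner product with $\ell^t$, and sum over $t$:

$$\begin{aligned}
\sum_{t=1}^T\langle\ell^t,x^t-z\rangle
&=\sum_{j}\pi_j(\hat z)\sum_{t=1}^T\langle\hat\ell_j^t,\hat x_j^t-\hat z_j\rangle\\
&\le\sum_j\pi_j(\hat z)\Big(\frac{\alpha_j}{\kappa_j}+\beta_j\kappa_j\sum_{t=1}^T\big\|(C_j^t)^\top(\ell^t-m^t)\big\|_2^2\Big)\\
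&\le\frac{\alpha^*}{\kappa^*}+\beta^*\kappa^*\sum_{t=1}^T\|\ell^t-m^t\|_2^2.
\end{aligned}$$

The second line is the local regret bound (1). The third uses $0\le\pi_j(\hat z)\le1$ and (5), which also bounds the transpose. ∎

Under (7), the ratios $\kappa_j/\kappa^*$ depend only on the tree and the bounds $B_j$. Together with (8), this gives the main result of FKBS (their Corollary 1).

**Corollary 1.** *Let $\kappa^*>0$ and choose $\kappa_j$ by (7). If each $\hat{\mathcal R}_j$ is $(\kappa_j,O(1),O(1))$-stable-predictive and receives the counterfactual predictions and losses (9), then $\mathcal R^\triangle$ is $(\kappa^*,O(1),O(1))$-stable-predictive on $X^\triangle$.*

The convergence rate follows.

**Corollary 2.** *In a two-player zero-sum EFG with perfect recall, let both players run the algorithm of Corollary 1 with $\kappa^*=\Theta(T^{-1/4})$, using the losses and predictions of Section 3.1. After $T$ rounds, their average strategies have Nash gap $O(T^{-3/4})$. In particular, this holds when each $\hat{\mathcal R}_j$ is OFTRL with stepsize $\kappa_j/(3B_jG)$ and a fixed continuous regularizer that is $1$-strongly convex in the $2$-norm, such as negative entropy.*

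*Proof.* Corollary 1 and (2) give $T\xi=O(T^{1/4})$. By (5), the local inputs (9) have norm at most $B_jG$. So Theorem 1 shows that the stated instance of OFTRL is $(\kappa_j,O(1),O(1))$-stable-predictive. ∎

**Observation.** Theorem 2 does not require deeper learners to be more stable. Put $N=|\mathcal J|$ and $B_j=\sqrt N$. The left side of (6) is at most $\sum_jB_j\kappa_j$, so the common value $\kappa_j=\kappa^*/N^{3/2}$ is admissible. It gives

$$\alpha^*\le N^{5/2}\max_j\alpha_j,\qquad \beta^*\le N^{1/2}\max_j\beta_j.$$

These factors are polynomial in the size of the tree, whereas (7) has $\kappa^*/\kappa_j\ge2^{d+1}$ at depth $d$. For the case of optimistic multiplicative weights, compare Anagnostides et al. (2022, Theorem B.4).

## 6 Conclusions

We proved the composition theorem for stable-predictive CFR, and its $O(T^{-3/4})$ rate, from the single expansion (4). Comparing consecutive iterates in that expansion gives stability, and comparing an iterate with a fixed strategy gives the regret bound. The recursive parameters of the original analysis are one way to satisfy condition (6), and a common parameter at all decision points is another.

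## Appendix A: Stable-Predictivity of OFTRL

We prove Theorem 1 by the standard potential argument for follow-the-regularized-leader. Put $F_L(z)=\langle L,z\rangle+\varphi(z)/\eta$, and let $x_L$ be its minimizer on $\mathcal X$. With $L^t=\sum_{s\le t}\ell^s$, OFTRL plays $x^t=x_{L^{t-1}+m^t}$. Since $F_L$ is $(1/\eta)$-strongly convex,

$$F_L(z)\ge F_L(x_L)+\frac{\|z-x_L\|^2}{2\eta}\qquad\text{for all }z\in\mathcal X. \tag{10}$$

**Stability.** Add (10) for $L$ at $z=x_{L'}$ to (10) for $L'$ at $z=x_L$. This gives

$$\frac1\eta\|x_L-x_{L'}\|^2\le\langle L-L',x_{L'}-x_L\rangle,$$

so $\|x_L-x_{L'}\|\le\eta\|L-L'\|_*$. Therefore

$$\|x^{t+1}-x^t\|\le\eta\|\ell^t+m^{t+1}-m^t\|_*\le3G\eta.$$

**Prediction bound.** Write $e^t=\ell^t-m^t$. For every $z\in\mathcal X$, inequality (10) with $L=L^{t-1}+m^t$ gives

$$\begin{aligned}
F_{L^t}(z)&=F_{L^{t-1}+m^t}(z)+\langle e^t,z\rangle\\
&\ge F_{L^{t-1}}(x^t)+\langle\ell^t,x^t\rangle+\langle e^t,z-x^t\rangle+\frac{\|z-x^t\|^2}{2\eta}\\
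&\ge\min F_{L^{t-1}}+\langle\ell^t,x^t\rangle-\frac\eta2\|e^t\|_*^2.
\end{aligned}$$

Minimizing over $z$ and summing over $t$, we get

$$\sum_{t=1}^T\langle\ell^t,x^t\rangle-\frac\eta2\sum_{t=1}^T\|e^t\|_*^2
\le\min F_{L^T}-\min F_0
\le\min_{z\in\mathcal X}\langle L^T,z\rangle+\frac\Omega\eta.$$

Thus $R^T\le\Omega/\eta+(\eta/2)\sum_{t=1}^T\|e^t\|_*^2$, which is the regret bound in (1) with $\kappa=3G\eta$, $\alpha=3G\Omega$, and $\beta=1/(6G)$. ∎
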